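# Which Parameter Spaces Admit a Rate of Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean-square differentiable model parametrized by a Banach space that is not isomorphic to a Hilbert space, the generic linear functional has zero semiparametric Fisher information. This paper asks whether all continuous linear functionals can still be estimated at a common rate, and how fast that rate can be in the most favorable model. For separable Banach lattices, it determines every attainable rate. In particular, $n^{-1/q}$ is attainable if and only if the space has type 2 and cotype $q$. The conditions are necessary in every Banach space, with no regularity or uniformity required of the estimators. When they hold in a lattice, sample averages attain the rate uniformly in a single Gaussian model. A second construction covers smooth interpolation spaces. The best rate is $n^{-1/p}$ for $L_p$ and for the Schatten class $S_p$ when $2\le p<\infty$. There is no rate for $L_p$ with $p<2$, nor for $\mathcal C(K)$.

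## 1 Introduction

Consider independent observations from $P_\lambda$, where $\lambda$ ranges over a ball of a Banach space $V$. The simplest parameters of such a model are the continuous linear functionals $\beta=\langle\lambda,g\rangle$. When the model is mean-square differentiable, information for $\beta$ is positive exactly when $g$ belongs to the range of the adjoint score operator. This is due to van der Vaart (1991) for Hilbert spaces and to Pérez-Izquierdo (2026) for normed spaces. The latter paper finds zero information in two particular models, parametrized by $L_p$ and by $\mathcal C(K)$.

Unless $V$ is isomorphic to a Hilbert space, zero information cannot be avoided by changing the model (Proposition 3.1). The information criterion thus treats $L_4$, $L_{4/3}$ and $\mathcal C(K)$ alike. But zero information does not exclude rates slower than root-$n$. This suggests a question about the space itself: *for which sequences $r_n$ does $V$ parametrize a mean-square differentiable model in which every continuous linear functional can be estimated at rate $r_n$?*

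I answer this question for all sequences and all separable Banach lattices. The space must have type 2 and satisfy a budget condition, which reduces to cotype $q$ when $r_n=n^{-1/q}$. Both conditions are necessary in any Banach space. The main work is to build a model that attains the rate. It measures each coordinate of $\lambda$ with a precision that depends on $\lambda$. The precision is the gradient of a convex potential, chosen so that the score operator stays bounded.

In statistics, rates for irregular functionals are usually studied with the model held fixed. Donoho and Liu (1991) relate them to a Hellinger modulus of continuity. Devroye et al. (2016) obtain the rate for a heavy-tailed mean. The closest problem I know in which the observation scheme is optimized is that of Andoni, Błasiok and Filtser (2023). There, one party holds $\lambda$ and sends a short message from which another approximates $\langle\lambda,g\rangle$. For $\ell_p$, accuracy $\delta$ is reached by sampling $O(\delta^{-\max(2,p)})$ coordinates. For general symmetric norms, their upper and lower bounds do not match. Their constraint is message length rather than differentiability, and type 2 plays no role in it.

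The proofs also draw on nonlinear Banach space theory. Ding, Lee and Peres (2013) give a metric version of the theorem of Kwapień (1972) that type 2 and cotype 2 characterize Hilbert spaces. My necessity argument is in that tradition, and follows Enflo (1969) and Mendel and Naor (2008) in comparing increments along a cube. Odell and Schlumprecht (1994) and Daher (1995) map spheres of sequence lattices and of interpolation spaces uniformly onto Hilbert spheres. Cheng, He and Xiang (2026) give the optimal Hölder exponents between $L_p$ spheres. Such maps separate pairs of parameters, which does not by itself produce an estimator. To my knowledge, neither the question above nor its answer has appeared before.

Section 2 gives the definitions and two examples, and Section 3 summarizes the results. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. Proofs are collected in the Appendix.

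## 2 Setup and motivating examples

Let $V\neq\{0\}$ be a real Banach space with open unit ball $\Lambda$ and closed unit ball $\bar\Lambda$. A *model* is a family of probability measures $\{P_\lambda:\lambda\in\Lambda\}$, with densities $p_\lambda$ relative to a $\sigma$-finite measure $\mu$, that is mean-square differentiable at every point. That is, for each $\lambda\in\Lambda$ there is a continuous linear operator $A_\lambda\colon V\to L_2(P_\lambda)$ such that

$$\int\Big(\frac{\sqrt{p_{\lambda_t}}-\sqrt{p_\lambda}}{t}-\frac12A_\lambda\alpha\,\sqrt{p_\lambda}\Big)^2d\mu\to0\quad\text{whenever}\quad \frac{\lambda_t-\lambda}{t}\to\alpha\ \text{ as }t\downarrow0. \tag{2.1}$$

The sample space is arbitrary, and no continuity of $A_\lambda$ in $\lambda$ is assumed. Information for $g\in V^*$ is $\mathcal I_\lambda(g)\equiv\inf\{\|A_\lambda\alpha\|_2^2:\langle\alpha,g\rangle=1\}$.

A *rate* is any sequence of positive numbers $r_n\to0$. It is a *common rate* for a model if each $g\in V^*$ has estimators $\hat\beta_n(X_1,\dots,X_n)$ with

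$$\hat\beta_n-\langle\lambda,g\rangle=O_{P_\lambda}(r_n)\quad\text{for every }\lambda\in\Lambda. \tag{2.2}$$

The implied constants may depend on $\lambda$ and $g$. I say that $V$ *admits* $r_n$ if $r_n$ is a common rate for some model.

The positive results deliver more. I say that $V$ *admits $r_n$ uniformly* if there is a model $X=\Phi(\lambda)+Z$, with $\Phi\colon\Lambda\to\ell_2$ and $Z$ a sequence of independent standard normals, in which $\sup_\lambda\|A_\lambda\|<\infty$ and linear functions of the sample mean satisfy

$$\sup_{\lambda\in\Lambda}\mathrm E_\lambda\big(\hat\beta_n-\langle\lambda,g\rangle\big)^2\le C\|g\|^2r_n^2\quad\text{for all }g\text{ and }n.$$

The model depends on neither $g$ nor $n$. By rescaling, both notions are invariant under isomorphisms of $V$.

**Example 1 (Averages).** Let $V=L_p$, so that $\beta=\int\lambda g$ with $g\in L_{p'}$ and $1/p+1/p'=1$. Pérez-Izquierdo (2026) uses this space, with densities $p_0(1+\lambda)$, to study transformations of infinite variance. The question is what any model on the same space can achieve. ∎

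**Example 2 (Values at a point).** Let $V=\mathcal C(K)$, with $K$ an infinite compact Hausdorff space, and $\beta=\lambda(x)$. In the density model of the same paper, information is positive only at atoms of the dominating measure. The question is whether another model can do better. ∎

**Notation.** The $\varepsilon_i$ are independent symmetric signs, and sums over $i$ are finite. Inner products are written $(\cdot,\cdot)$. The constant $C$ may change between occurrences unless it has been fixed.

## 3 Overview of the results

I start with two facts. Information alone cannot answer the question, and neither can densities that are affine in $\lambda$, like those in the two examples.

**Proposition 3.1.** *Suppose that $V$ is not isomorphic to a Hilbert space.*

1. *In every model and at every $\lambda$, the set $\{g:\mathcal I_\lambda(g)>0\}$ is meager in $V^*$.*
2. *A model in which $p_\lambda$ is affine in $\lambda$ has no common rate.*

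Recall that $V$ has *type 2*, respectively *cotype $q$*, if all finite families in $V$ satisfy

$$\mathrm E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\le C\sum_i\|x_i\|^2,\qquad\text{respectively}\qquad\Big(\sum_i\|x_i\|^q\Big)^{2/q}\le C\,\mathrm E\Big\|\sum_i\varepsilon_ix_i\Big\|^2 .$$

I say that $r_n$ satisfies the *budget condition* in $V$ if there is $\sigma>0$ such that, for all unit vectors $e_i$ and positive integers $n_i$, repetitions allowed,

$$\sum_i\frac1{n_i}\ge1\quad\Longrightarrow\quad \mathrm E\Big\|\sum_i\varepsilon_i\,r_{n_i}e_i\Big\|^2\ge\sigma^2. \tag{3.1}$$

The intuition is as follows. Detecting a deviation of size $r_{n_i}$ in direction $e_i$ from $n_i$ observations costs a squared Hellinger distance of order $1/n_i$. These costs add up, because $\sum_i\|A_\lambda x_i\|_2^2=\mathrm E\|A_\lambda\sum_i\varepsilon_ix_i\|_2^2$. A bounded score operator can pay them only if the signed sum of the deviations is not too small.

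The main result, Theorem 4.2, is that a separable Banach lattice admits $r_n$ if and only if it has type 2 and (3.1) holds.

The type condition comes from differentiability. On the unit ball of $\ell_1$, suppose that one observes $(j,\operatorname{sign}\lambda_j)$ with probability $|\lambda_j|$, and nothing otherwise. Every functional then has a bounded unbiased estimator. This family violates (2.1), and Theorem 4.1 shows that no family on $\ell_1$ satisfying (2.1) has any common rate.

## 4 Geometry and attainable rates

### 4.1 Necessary conditions

Write $s(\lambda)\equiv\sqrt{p_\lambda}\in L_2(\mu)$. Baire's theorem turns the pointwise statements (2.1) and (2.2) into uniform ones on a smaller ball.

**Lemma 4.1.** *Let $V$ be separable and let $r_n$ be a common rate for a model. There are a closed ball $U\subset\Lambda$ of positive radius, on which $s$ is Lipschitz, and a constant $C$ such that, for all $\lambda,\lambda'\in U$ and all $n$,*

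$$\|s(\lambda)-s(\lambda')\|^2\le\frac1{5n}\quad\Longrightarrow\quad\|\lambda-\lambda'\|\le Cr_n .$$

**Theorem 4.1.** *If a Banach space admits $r_n$, then it has type 2 and $r_n$ satisfies the budget condition. For $r_n=n^{-1/q}$ with $2\le q<\infty$, the budget condition is equivalent to cotype $q$.*

By Kwapień's theorem, only spaces isomorphic to Hilbert spaces admit the root-$n$ rate, even with irregular estimators.

### 4.2 Banach lattices

For the converse, it suffices to approximate every functional by a linear function of one Lipschitz map.

**Lemma 4.2.** *Let $V$ be separable, $H$ a Hilbert space, and $F\colon\bar\Lambda\to H$ Lipschitz. Suppose that there is $C$ such that, for each unit $g\in V^*$ and each $n$, some $h\in H$ satisfies*

$$\|h\|\le C\sqrt n\,r_n,\qquad\sup_{\lambda\in\bar\Lambda}\big|\langle\lambda,g\rangle-(F(\lambda),h)\big|\le Cr_n. \tag{4.1}$$

*Then $V$ admits $r_n$ uniformly.*

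Let $V$ now be a separable Banach lattice of type 2. I use the following standard facts (Lindenstrauss and Tzafriri, 1979, Sections 1.b, 1.d and 1.f). The space is reflexive. It can be represented as an ideal of measurable functions on a probability space $(\Omega,\nu)$ that contains $L_\infty$ and has an order continuous norm. Its functionals have the form $\langle x,g\rangle=\int xg\,d\nu$. Finally, it is 2-convex and $2k$-concave for some integer $k\ge2$, and an equivalent lattice norm makes both constants equal to one:

$$\big\|(x^2+x'^2)^{1/2}\big\|^2\le\|x\|^2+\|x'\|^2,\qquad \mathrm E\|\xi\|^{2k}\le\big\|(\mathrm E|\xi|^{2k})^{1/2k}\big\|^{2k}. \tag{4.2}$$

Here $\xi$ is a discrete random element of $V$. I fix this norm and this $k$, and omit $d\nu$ from integrals.

The next lemma replaces the arbitrary sequence $r_n$ by a convex function. Cotype relative to a function, and its regularization, go back to Figiel (1976).

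**Lemma 4.3.** *Under (3.1), there is a convex nondecreasing $\Psi\colon[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$, $\Psi(r_n^2)\ge1/n$, and $\Psi(at)\le a^k\Psi(t)$ for $a\ge1$, such that*

$$\sum_i\Psi(\|x_i\|^2)\le C\quad\text{for all disjointly supported }x_i\text{ with }\Big\|\sum_ix_i\Big\|\le1 .$$

The central step is to choose the precision $v_\lambda(\omega)$ with which the coordinate $\lambda(\omega)$ is measured.

**Lemma 4.4.** *Under (3.1), there are measurable functions $v_\lambda\ge0$, for $\lambda\in\bar\Lambda$, and a constant $C$ such that*

1. *$\int x^2v_\lambda\le C\|x\|^2$ for all $x\in V$;*
2. *$\int_B\lambda^2v_\lambda\ge\Psi(\|\lambda1_B\|^2)$ for all measurable $B$;*
3. *$\int(\lambda^2+\lambda'^2)\big(\sqrt{v_\lambda}-\sqrt{v_{\lambda'}}\big)^2\le C\|\lambda-\lambda'\|^2$ for all $\lambda,\lambda'\in\bar\Lambda$.*

Property 1 bounds the score when the precision is held fixed. Property 2 says that no substantial part of $\lambda$ is measured poorly. Property 3 bounds the additional score that arises because the precision moves with $\lambda$.

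Fix a smooth $\chi\ge0$, supported in $[1,2]$, with $\int\chi(t)\,dt/t=1$. The map to which I apply Lemma 4.2 is

$$F(\lambda)(\omega,t)\equiv\lambda(\omega)\,\chi\big(t/v_\lambda(\omega)\big),\qquad H\equiv L_2\big(\Omega\times(0,\infty),\,\nu\otimes dt\big), \tag{4.3}$$

with value zero where $v_\lambda(\omega)=0$.

**Theorem 4.2.** *For a separable Banach lattice $V$ and a rate $r_n$, the following are equivalent.*

1. *$V$ admits $r_n$.*
2. *$V$ has type 2 and $r_n$ satisfies the budget condition.*
3. *$V$ admits $r_n$ uniformly.*

*In particular, for $2\le q<\infty$, $V$ admits $n^{-1/q}$ if and only if it has type 2 and cotype $q$.*

Type 2 implies finite cotype. A separable lattice therefore admits either a polynomial rate or no rate.

### 4.3 Beyond lattices

Some structure is needed for the converse. By Lemma 4.1, the ball of a separable space that admits a rate embeds uniformly into a Hilbert space. A space of nontrivial type with this property is reflexive (Raynaud, 1983; Kalton, 2007). For every $q>2$, there are nonreflexive spaces of type 2 and cotype $q$ (Pisier and Xu, 1987). These spaces satisfy the conditions of Theorem 4.1 for $n^{-1/q}$ and yet admit no rate.

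Interpolation can take the place of the lattice structure. Call $V$ *2-smooth* if, for an equivalent norm and some constant $S$,

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2S^2\|y\|^2\quad\text{for all }x,y. \tag{4.4}$$

**Theorem 4.3.** *Let $2<q<\infty$ and let $V$ be separable and 2-smooth. Suppose that $V$ is isomorphic, as a real space, to a quotient of a closed subspace of a complex interpolation space $[W,H_0]_{2/q}$, where $W$ is a Banach space and $H_0$ a Hilbert space. Then $V$ admits $n^{-1/q}$ uniformly.*

Interpolation splits the duality pairing into a Hilbertian part and a small remainder, an idea familiar from Pisier (2010). This gives (4.1) for a map that need not be continuous. The new step is to make the map Lipschitz without losing any of the exponent.

## 5 Applications

**Example 1 (continued).** Let $V=L_p[0,1]$. If $p<2$ or $p=\infty$, type 2 fails and there is no rate. If $2\le p<\infty$, the space has type 2 and cotype $p$, so it admits $n^{-1/p}$. Conversely, (3.1) applied to $n$ disjoint unit vectors with $n_i=n$ gives $n^{1/p}r_n\ge\sigma$. Hence

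$$L_p\text{ admits }r_n\iff\inf_n n^{1/p}r_n>0\qquad(2\le p<\infty).$$

Here the construction is explicit: $v_\lambda=|\lambda|^{p-2}$ has the three properties of Lemma 4.4 with $\Psi(t)=t^{p/2}$.

If $p'=1+a$, then $n^{-1/p}=n^{-a/(1+a)}$. This is the rate of Devroye et al. (2016) for a mean with $1+a$ moments. It is thus also the best common rate over all models on $L_p$. For $p>2$, Proposition 3.1 shows that affine models attain no common rate at all. ∎

**Example 2 (continued).** The space $\mathcal C(K)$ contains every $\ell_1^m$ isometrically, so it fails type 2. For every model and every rate, some continuous linear functional cannot be estimated at that rate.

For point evaluations $\delta_x$, the budget can be read directly from the score. Given distinct points $x_i$, choose disjointly supported $\alpha_i$ with $\alpha_i(x_i)=\|\alpha_i\|_\infty=1$. Then $\sum_i\mathcal I_\lambda(\delta_{x_i})\le\mathrm E\|A_\lambda\sum_i\varepsilon_i\alpha_i\|_2^2$, and so

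$$\sum_{x\in K}\mathcal I_\lambda(\delta_x)\le\|A_\lambda\|^2 .$$

In every model and at every $\lambda$, information is therefore positive at no more than countably many points. ∎

**Example 3 (Smoothness classes and operators).** For $1\le p,b<\infty$, the Besov space $B^a_{p,b}(\mathbb R^d)$ is isomorphic to the lattice $\ell_b(\ell_p)$. It admits a rate if and only if $\min(p,b)\ge2$. The best rate is then $n^{-1/\max(p,b)}$, whatever the smoothness $a$.

For $2<p<\infty$, the Schatten class $S_p=[S_\infty,S_2]_{2/p}$ is 2-smooth (Ball, Carlen and Lieb, 1994) and contains $\ell_p$. By Theorems 4.1 and 4.3, it admits exactly the same rates as $L_p$. ∎

**Example 4 (A logarithmic loss).** Let $M(t)=t^2/\log(e/t)$ on $(0,1]$. The Orlicz sequence space $\ell_M$ has type 2. Since $M(at)\ge M(a)M(t)$ and $M(\sqrt t)$ is superadditive, $\|(\sum_ix_i^2)^{1/2}\|<1$ implies $\sum_iM(\|x_i\|)<1$. With Khintchine's inequality, this gives (3.1) for $r_n=M^{-1}(1/n)$. Testing (3.1) on $n$ basis vectors shows that nothing faster is admitted. The best rate is $\sqrt{\log n/n}$. ∎

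## 6 Conclusion

Mean-square differentiability in a given norm limits how well the linear functionals of the parameter can be estimated, whatever the model. For separable Banach lattices, type 2 and the budget condition describe this limit exactly. Outside lattices the conditions remain necessary but are not always sufficient. Theorem 4.3 covers smooth interpolation spaces, and I do not have a characterization for all Banach spaces.

## Appendix A. Proofs

### Proof of Proposition 3.1

By Pérez-Izquierdo (2026, Th. 4.1), the set in part 1 is the range of $A_\lambda^*$. By the open mapping theorem, this range is either meager or all of $V^*$. In the second case $V^*$ is isomorphic to a quotient of a Hilbert space, so $V$ is isomorphic to a Hilbert space.

Part 2 uses Lemma 4.1, which is proved independently below. By Kwapień's theorem, $V$ has a separable closed subspace that is not isomorphic to a Hilbert space. A common rate passes to closed subspaces by the Hahn–Banach theorem, so I may assume that $V$ is separable.

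Write $p_\lambda=p_0+L\lambda$ with $L$ linear. Nonnegativity of the densities gives $|L\alpha|\le\|\alpha\|p_0$. Hence $Q(\alpha)\equiv\int_{p_0>0}(L\alpha)^2/p_0\,d\mu\le\|\alpha\|^2$, and $p_\lambda\ge(1-\|\lambda\|)p_0$. Suppose that there is a common rate, and let $\lambda_0$ and $\rho$ be the center and radius of the ball in Lemma 4.1. For $\|\alpha\|=\rho$ and a fixed $n$ with $Cr_n<\rho$,

$$\frac1{5n}<\|s(\lambda_0+\alpha)-s(\lambda_0)\|^2\le\frac{Q(\alpha)}{1-\|\lambda_0\|}.$$

Thus $\sqrt Q$ is an equivalent Hilbert norm, a contradiction. ∎

### Proof of Lemma 4.1

*Step 1: a ball on which $s$ is Lipschitz.* For each $\lambda$ there is an integer $m$ such that

$$\|s(\lambda')-s(\lambda)\|\le m\|\lambda'-\lambda\|\quad\text{for all }\lambda'\in\Lambda. \tag{A.1}$$

Otherwise there are $a_j$ with $\|s(\lambda+a_j)-s(\lambda)\|>j^2\|a_j\|$. Since $s$ is bounded, $t_j\equiv j\|a_j\|\to0$. Pass to a subsequence along which $t_j$ decreases strictly, and put $\lambda_t=\lambda+ta_j/t_j$ on $(t_{j+1},t_j]$. This path has derivative zero, but $\|s(\lambda_{t_j})-s(\lambda)\|/t_j\to\infty$. This contradicts (2.1).

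In particular $s$ is continuous, so the set of $\lambda$ satisfying (A.1) for a given $m$ is closed in $\Lambda$. By Baire's theorem, one of these sets contains an open ball $U_0$. By separability, there are closed balls $U_1,U_2,\ldots\subset U_0$ of positive radius such that every nonempty open subset of $U_0$ contains one of them.

*Step 2: uniformity in $\lambda$.* Fix $g$ and its estimators. The sets

$$G_m\equiv\big\{\lambda\in U_0:\ P_\lambda^n\big(|\hat\beta_n-\langle\lambda,g\rangle|\le mr_n\big)\ge3/4\ \text{ for all }n\big\}$$

cover $U_0$ by (2.2). The total variation distance between $P_\lambda^n$ and $P_{\lambda'}^n$ is at most $\sqrt n\,\|s(\lambda)-s(\lambda')\|$, so each $G_m$ is closed in $U_0$. By Baire's theorem, some $G_m$ contains some $U_j$.

Let $\lambda,\lambda'\in U_j$ satisfy $\|s(\lambda)-s(\lambda')\|^2\le1/(5n)$. The total variation distance is then below $1/2$, so the events in the definition of $G_m$ for $\lambda$ and for $\lambda'$ intersect. Therefore

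$$|\langle\lambda-\lambda',g\rangle|\le2mr_n. \tag{A.2}$$

*Step 3: uniformity in $g$.* Let $D_{j,m}$ be the set of $g$ that satisfy (A.2) for all $n$ and all such pairs in $U_j$. These sets are closed, convex and symmetric, and they cover $V^*$. By Baire's theorem, one of them contains a ball centered at the origin. Taking the supremum in (A.2) over this ball proves the lemma with $U=U_j$. ∎

### Proof of Theorem 4.1

If either conclusion fails, it fails in a separable closed subspace, and that subspace also admits $r_n$. So let $V$ be separable.

Map $\bar\Lambda$ affinely onto the ball of Lemma 4.1, apply $s$, and precompose with the 2-Lipschitz retraction $x\mapsto x/\max(1,\|x\|)$. After rescaling, this gives a 1-Lipschitz map $F\colon V\to L_2(\mu)$ with $F(x)=F(x/\|x\|)$ for $\|x\|\ge1$. It also gives constants $c,C>0$, now fixed, such that

$$x,y\in\bar\Lambda,\quad\|x-y\|>Cr_n\quad\Longrightarrow\quad\|F(x)-F(y)\|^2>c/n. \tag{A.3}$$

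*Type 2.* Fix $n$ with $Cr_n<1$. Let $R=\sum_i\varepsilon_ix_i$ with $\mathrm E\|R\|^2=1$. By the Kahane and Paley–Zygmund inequalities, $\Pr(\|R\|\ge1/2)\ge c_0$ for a universal $c_0>0$. On this event, the retractions of $R$ and $-R$ are at distance at least one. Hence

$$\frac{c_0c}{n}\le\mathrm E\|F(R)-F(-R)\|^2\le\sum_i\mathrm E\|F(R)-F(R-2\varepsilon_ix_i)\|^2\le4\sum_i\|x_i\|^2 .$$

The middle step is Enflo's inequality for Hilbert-valued functions on the discrete cube, which follows from the Walsh expansion. This proves type 2.

*The budget condition.* Suppose that $\|x_i\|=Cr_{n_i}$ and

$$\mathrm E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\le\frac1{16}. \tag{A.4}$$

The map $G(t)=F(\sum_it_ix_i)$ is Lipschitz from a Euclidean space to a Hilbert space, so it is differentiable almost everywhere. At points of differentiability,

$$\sum_i\|\partial_iG\|^2=\mathrm E\Big\|\sum_i\varepsilon_i\partial_iG\Big\|^2\le\frac1{16}.$$

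Let the $t_j$ be independent and uniform on $[-1,1]$, and put $R_i=\sum_{j\ne i}t_jx_j$. Integration in $t_i$ and the Cauchy–Schwarz inequality give

$$\sum_i\mathrm E\|F(R_i+x_i)-F(R_i-x_i)\|^2\le4\sum_i\mathrm E\|\partial_iG(t)\|^2\le\frac14 .$$

By the contraction principle, $\|x_i\|\le1/4$ and $\mathrm E\|R_i\|^2\le1/16$. So both points $R_i\pm x_i$ lie in $\bar\Lambda$ with probability at least $3/4$. By (A.3), the $i$th term on the left is at least $3c/(4n_i)$. Thus (A.4) implies $\sum_i1/n_i\le1/(3c)$.

Now let the $e_i$ be unit vectors and $\sum_i1/n_i\ge1$. Fix an integer $m>1/(3c)$ and list each vector $Cr_{n_i}e_i$ exactly $m$ times. This family must violate (A.4). The triangle inequality then gives (3.1) with $\sigma=1/(4mC)$.

*Power rates.* If $r_n=n^{-1/q}$, then $\sum_ir_{n_i}^q=\sum_i1/n_i$, so cotype $q$ implies (3.1). Conversely, take nonzero $x_i$ with $\sum_i\|x_i\|^q=1$ and let $n_i=\lfloor\|x_i\|^{-q}\rfloor$. Then $\sum_i1/n_i\ge1$ and $r_{n_i}\le2\|x_i\|$. By (3.1) and the contraction principle, $\mathrm E\|\sum_i\varepsilon_ix_i\|^2\ge\sigma^2/4$. ∎

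### Proof of Lemma 4.2

I first smooth $F$ by a standard convolution (cf. Benyamini and Lindenstrauss, 2000, Ch. 6). Extend $F$ to $V$ by the radial retraction, and let $L$ be the Lipschitz constant of the extension. Since $V$ is separable, I may take $H=\ell_2$ after projecting the vectors $h$ onto the closed span of $F(V)$.

Let $(a_j)$ be dense in $\Lambda$. Let $\xi_j$ be independent with a smooth symmetric density supported in $[-1,1]$. Put

$$\xi=\sum_{j\ge1}2^{-j}\xi_ja_j,\qquad\Phi(\lambda)=2\,\mathrm E\,F\big((\lambda+\xi)/2\big).$$

Then $\Phi$ is $L$-Lipschitz. Since $\|\xi\|\le1$ and $\mathrm E\xi=0$, it satisfies $|\langle\lambda,g\rangle-(\Phi(\lambda),h)|\le2Cr_n$ on $\Lambda$.

For each $m$, the map $t\mapsto\Phi(\lambda+\sum_{j\le m}2^{-j}t_ja_j)$ is a convolution with a smooth density on $\mathbb R^m$, so it is smooth. The directional derivative $D_\lambda$ of $\Phi$ therefore exists and is linear on the span of the $a_j$. It has norm at most $L$ and extends to $V$. If $(\lambda_t-\lambda)/t\to\alpha$ and $\alpha'$ is in the span, then

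$$\limsup_{t\downarrow0}\big\|t^{-1}(\Phi(\lambda_t)-\Phi(\lambda))-D_\lambda\alpha\big\|\le2L\|\alpha-\alpha'\|.$$

By density, the left side is zero.

By the Cameron–Martin theorem, the laws of $X=\Phi(\lambda)+Z$ are mutually equivalent. For a further shift $b\in\ell_2$, the square root of the likelihood ratio is $\exp\{(b,Z)/2-\|b\|^2/4\}$. In $L_2$, this equals $1+(b,Z)/2+O(\|b\|^2)$ as $b\to0$. Hence (2.1) holds with $A_\lambda\alpha=(D_\lambda\alpha,X-\Phi(\lambda))$, and $\|A_\lambda\|\le L$.

Finally, $\hat\beta_n=n^{-1}\sum_{i\le n}(h,X_i)$ has bias at most $2Cr_n$ and variance $\|h\|^2/n\le C^2r_n^2$. ∎

### Proof of Lemma 4.3

Let $\phi(u)=u^k$ on $[0,1]$ and $\phi(u)=1+k(u-1)$ for $u\ge1$. This function is convex, $\phi(u)\le\min(ku,u^k)$, and $\phi(u)/u^k$ is nonincreasing. Define

$$\Psi(t)\equiv\sup_n\frac1n\,\phi\big(t/r_n^2\big).$$

Applying (3.1) to $n$ copies of one unit vector gives $nr_n^2\ge\sigma^2$. So $\Psi(t)\le kt/\sigma^2$ is finite. All the stated properties are now immediate except the last.

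Let $x_i\ne0$ be disjoint with $\|\sum_ix_i\|\le1$. Choose any positive integers $n_i$ and put $u_i=\|x_i\|^2/r_{n_i}^2$. For $\eta\in(0,1]$, let $K_i$ be independent Poisson variables with means $m_i=\eta\phi(u_i)$, and put

$$\xi_i=u_i^{-1/2}\sum_{j\le K_i}\varepsilon_{ij},$$

with signs independent of the $K_i$. Khintchine's inequality and the formula for Poisson moments give

$$\mathrm E\xi_i^{2k}\le Cu_i^{-k}(m_i+m_i^k)\le C_k\eta,$$

where $C_k$ depends only on $k$. By disjointness and (4.2), $\mathrm E\|\sum_i\xi_ix_i\|^{2k}\le C_k\eta$. Fix $\eta$ so that $C_k\eta\le\sigma^{2k}/4$.

Given the $K_i$, the vector $\sum_i\xi_ix_i$ is a signed sum that contains $K_i$ vectors of norm $r_{n_i}$ for each $i$. If $T\equiv\sum_iK_i/n_i\ge1$, then (3.1) and Jensen's inequality show that the conditional $2k$th moment of its norm is at least $\sigma^{2k}$. Therefore $\Pr(T\ge1)\le1/4$.

On the other hand, $\operatorname{Var}T\le\mathrm ET$. If $\mathrm ET\ge4$, Chebyshev's inequality would give $\Pr(T<1)\le4/9$, a contradiction. Hence $\sum_i\phi(u_i)/n_i\le4/\eta$. Taking the supremum over the $n_i$ completes the proof. ∎

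### Proof of Lemma 4.4

*Step 1: a convex potential.* Let $Y=\{y:|y|^{1/2}\in V\}$, with $\|y\|_Y=\||y|^{1/2}\|^2$. By (4.2), this is a lattice norm. It is order continuous and $Y\supseteq L_\infty$. By the Radon–Nikodym theorem, every continuous functional on $Y$ is integration against a function. Define

$$N_0(y)=\sup\sum_i\Psi(\|y1_{B_i}\|_Y),\qquad N(y)=\sup_\xi\mathrm E\,N_0(y\xi).$$

The first supremum is over finite measurable partitions of $\Omega$. It is modeled on the extremal argument of Pisier (1986). The second is over finitely valued random elements $\xi\ge0$ of $L_\infty$ with $\mathrm E\xi^k\le1$ almost everywhere. It makes $N$ concave in $|y|^k$, which will yield property 3.

Both functions are convex, depend only on $|y|$, and are nondecreasing in $|y|$. Lemma 4.3 gives $N_0(y)\le C(1+\|y\|_Y^k)$, and (4.2) gives $\mathrm E\|y\xi\|_Y^k\le\|y\|_Y^k$. Hence

$$0\le N(y)\le C(1+\|y\|_Y^k).$$

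Replacing $\xi$ by $\xi1_{B^c}+1_B$, and using $B$ as one cell of the partition, shows that

$$N(y)\ge N(y1_{B^c})+\Psi(\|y1_B\|_Y). \tag{A.5}$$

Let $\zeta,\zeta'\ge0$ be bounded and $0<\theta<1$, with $\theta\zeta^k+(1-\theta)\zeta'^k\le1$. If $\xi$ and $\xi'$ are admissible in the definition of $N$, so is the mixture that equals $\zeta\xi$ with probability $\theta$ and $\zeta'\xi'$ otherwise. Thus

$$\theta N(y\zeta)+(1-\theta)N(y\zeta')\le N(y). \tag{A.6}$$

*Step 2: properties 1 and 2.* The function $N$ is convex and bounded on bounded sets. So it has a subgradient $v$ at $y=\lambda^2$, with dual norm bounded uniformly over $\lambda\in\bar\Lambda$. By (A.5),

$$\int_Byv\ge N(y)-N(y1_{B^c})\ge\Psi(\|y1_B\|_Y)\quad\text{for all }B.$$

In particular $yv=y|v|$ almost everywhere. Apply the subgradient inequality at the function with modulus $|z|$ and the sign of $v$. This gives $N(z)\ge N(y)+\int|v|(z-y)$ for all $z\in Y$. So $v_\lambda\equiv|v|$ is also a subgradient, and it has properties 1 and 2.

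*Step 3: an upper tangent.* Write $v=v_\lambda$. For bounded $\zeta\ge0$ and small $\theta$, let

$$\zeta'=\Big(\frac{1-\theta\zeta^k}{1-\theta}\Big)^{1/k}=1-\frac{\theta(\zeta^k-1)}k+O(\theta^2),$$

where the remainder is uniform on $\Omega$. Insert $N(y\zeta')\ge N(y)+\int yv(\zeta'-1)$ in (A.6), divide by $\theta$, and let $\theta\downarrow0$. The result is

$$N(y\zeta)\le N(y)+\frac1k\int yv(\zeta^k-1). \tag{A.7}$$

*Step 4: property 3.* Let $y'=\lambda'^2$ and $v'=v_{\lambda'}$. The subgradient inequalities at $y'$ and at $y$ give

$$N(y\zeta)\ge N(y')+\int v'(y\zeta-y')\ge N(y)+\int v(y'-y)+\int v'(y\zeta-y').$$

Together with (A.7), this yields

$$\int y\Big[v'(\zeta-1)-v\,\frac{\zeta^k-1}k\Big]\le\int(v-v')(y-y').$$

Put $\kappa=2^k$, so that $((1+\tau)^k-1)/k\le\tau+\kappa\tau^2$ for $|\tau|\le1$. With the convention $0/0=0$, choose

$$\zeta=1+\tau,\qquad\tau=\frac{v'-v}{2\kappa(v+v')},\qquad\text{and put}\quad Q=\frac{(v-v')^2}{v+v'}.$$

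The bracket is then at least $\tau(v'-v)-\kappa v\tau^2\ge Q/(4\kappa)$. Exchange the roles of $\lambda$ and $\lambda'$ and add the two inequalities. The quantity $D\equiv\int(y+y')Q$ is finite by property 1, and the Cauchy–Schwarz inequality gives

$$D\le8\kappa\int|v-v'|\,|\lambda+\lambda'|\,|\lambda-\lambda'|\le8\kappa\sqrt{2D}\,\Big(\int(v+v')(\lambda-\lambda')^2\Big)^{1/2}.$$

By property 1 again, $D\le C\|\lambda-\lambda'\|^2$. Property 3 follows because $(\sqrt v-\sqrt{v'})^2\le Q$. ∎

### Proof of Theorem 4.2

Statement 3 implies statement 1, which implies statement 2 by Theorem 4.1. Assume statement 2. I check the hypotheses of Lemma 4.2 for the map (4.3).

*The map is Lipschitz.* For $a>0$ let $\gamma(a)=\chi(\cdot/a)\in L_2(0,\infty)$, and let $\gamma(0)=0$. A change of variables gives $\|\gamma(a)\|\le C\sqrt a$ and $\|\gamma'(a)\|\le C/\sqrt a$. Hence $\|\gamma(a)-\gamma(b)\|\le C|\sqrt a-\sqrt b|$ for $a,b\ge0$. By properties 1 and 3 of Lemma 4.4,

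$$\|F(\lambda)-F(\lambda')\|^2\le C\int(\lambda-\lambda')^2v_\lambda+C\int\lambda'^2\big(\sqrt{v_\lambda}-\sqrt{v_{\lambda'}}\big)^2\le C\|\lambda-\lambda'\|^2 .$$

*A weight for each functional.* Let $\|g\|=1$. By reflexivity, there is $x_0\ge0$ with $\|x_0\|=\int x_0|g|=1$. For $x\in V$ and $t>0$, (4.2) gives

$$\int|g|\sqrt{x_0^2+tx^2}\le\sqrt{1+t\|x\|^2}\le1+\frac t2\|x\|^2 .$$

Subtract one, divide by $t$, and let $t\downarrow0$. Monotone convergence shows that $x_0>0$ almost everywhere on $\{g\ne0\}$. It also shows that $w\equiv|g|/x_0$, set to zero on $\{g=0\}$, satisfies

$$\int x^2w\le\|x\|^2\quad\text{for all }x\in V,\qquad\int_{g\ne0}\frac{g^2}w=1 .$$

*The approximation.* Put $T=2nr_n^2$ and

$$h(\omega,t)=\frac{g(\omega)}t\,1\{t\ge w(\omega)/T\}.$$

Then $\|h\|^2=T\int_{g\ne0}g^2/w=2nr_n^2$. Moreover $(F(\lambda),h)=\int\lambda g\,b$, where

$$b(\omega)=\int_{w(\omega)/T}^\infty\chi\big(t/v_\lambda(\omega)\big)\frac{dt}t\in[0,1].$$

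Let $B=\{v_\lambda<w/T\}$. On $\{g\ne0\}\setminus B$ one has $b=1$. Therefore

$$|\langle\lambda,g\rangle-(F(\lambda),h)|\le\int_B|\lambda g|\le\|\lambda1_B\|\equiv d .$$

By property 2 of Lemma 4.4,

$$\Psi(d^2)\le\int_B\lambda^2v_\lambda\le\frac1T\int_B\lambda^2w\le\frac{d^2}T .$$

If $d\ge r_n$, convexity would give $\Psi(d^2)/d^2\ge\Psi(r_n^2)/r_n^2\ge2/T$, a contradiction. Hence $d<r_n$, and (4.1) holds. The claim about power rates follows from the last part of Theorem 4.1. ∎

### Proof of Theorem 4.3

Give $V$ a norm satisfying (4.4). It is uniformly smooth, so $V$ is reflexive.

*Step 1: approximation without continuity.* Put $\theta=2/q$. One may assume that $W\cap H_0$ is dense in both spaces. The dual of $[W,H_0]_\theta$ is then $[W^*,H_0^*]_\theta$ (Bergh and Löfström, 1976, Th. 4.2.2 and Cor. 4.5.2).

Take $x\in[W,H_0]_\theta$ and a unit functional $g$. Choose admissible analytic functions $f_x$ and $f_g$ on the strip $0\le\operatorname{Re}z\le1$, with values $x$ and $g$ at $\theta$, and with boundary norms at most $2\|x\|$ and $2$. Let $\pi$ be harmonic measure at $\theta$. For every $\delta>0$,

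$$\langle x,g\rangle=\int\delta^{1-z/\theta}\langle f_x(z),f_g(z)\rangle\,d\pi(z).$$

This is Poisson's formula when $f_x$ takes values in a finite-dimensional subspace of $W\cap H_0$. The general case follows by density (ibid., Lemma 4.2.3).

The line $\operatorname{Re}z=0$ contributes at most $4\delta\|x\|$ in modulus. Let $H$ be the real Hilbert space of $\pi$-square-integrable $H_0$-valued functions on the other line. The real part of that line's contribution is the inner product in $H$ of $f_x$ with a vector that depends only on $g$ and $\delta$. This vector has norm at most $2\delta^{1-q/2}$.

This approximation passes to subspaces by extending $g$, and to quotients by lifting $x$. After adjusting constants, there are vectors $h_{g,\delta}\in H$, indexed by unit $g\in V^*$ and $\delta>0$, with $\|h_{g,\delta}\|\le C\delta^{1-q/2}$ and the following property. Define

$$e(x,u)\equiv\sup_{g,\delta}\,\delta^{-1}\big|\langle x,g\rangle-(u,h_{g,\delta})\big|\in[0,\infty].$$

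Then

$$\text{each }x\in V\text{ has some }u\in H\text{ with }\|u\|\le\|x\|\text{ and }e(x,u)\le\|x\|. \tag{A.8}$$

The function $e$ is convex and weakly lower semicontinuous.

*Step 2: a Lipschitz selection.* Fix $\kappa\in(0,1/2)$ with $(2\kappa)^{q-2}\le1/4$, and put $M=\sqrt2/\kappa$. For $\lambda\in V$ and a sequence $z=(x_j,u_j)_{j\ge1}$ in $V\times H$, let $\lambda_0=\lambda$ and $\lambda_j=\lambda-x_1-\dots-x_j$. Define

$$J(\lambda,z)=\sum_{j\ge1}2^{-j}\big[M^2\|\lambda_j\|^2+e(x_j,u_j)^2+\|u_j\|^2\big],\qquad\Gamma(\lambda)=\inf_zJ(\lambda,z).$$

Taking $x_1=\lambda$, $u_1$ from (A.8), and all later terms zero shows that $\Gamma(\lambda)\le\|\lambda\|^2$. Each coordinate of a minimizing sequence is bounded. Reflexivity, a diagonal argument and Fatou's lemma therefore give a minimizer. Fix one for each $\lambda$, and put

$$F(\lambda)=(2^{-j/2}u_j)_{j\ge1}\in\ell_2(H).$$

Using the minimizer for $\lambda$ at the two points $\lambda\pm\alpha$, and applying (4.4), gives

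$$\Gamma(\lambda+\alpha)+\Gamma(\lambda-\alpha)-2\Gamma(\lambda)\le2M^2S^2\|\alpha\|^2 .$$

Now use at $\lambda$ the average of the minimizers for $\lambda\pm\alpha$. Joint convexity of $J$ and the parallelogram law in $H$ give

$$\Gamma(\lambda+\alpha)+\Gamma(\lambda-\alpha)-2\Gamma(\lambda)\ge\tfrac12\|F(\lambda+\alpha)-F(\lambda-\alpha)\|^2 .$$

Hence $F$ is $MS$-Lipschitz.

*Step 3: the exponent is preserved.* Modify the minimizer from index $j$ onward by taking $x_j=\lambda_{j-1}$, $u_j$ from (A.8), and all later terms zero. This cannot lower $J$, so the minimizer satisfies

$$M^2\|\lambda_j\|^2+e(x_j,u_j)^2\le2\|\lambda_{j-1}\|^2 .$$

For $\lambda\in\bar\Lambda$, it follows that $\|\lambda_j\|\le\kappa^j$, that $\lambda=\sum_jx_j$, and that $e(x_j,u_j)\le\sqrt2\,\kappa^{j-1}$.

Given a unit $g$ and $\delta>0$, put $\delta_j=\delta(2\kappa)^{1-j}$ and $h=(2^{j/2}h_{g,\delta_j})_{j\ge1}$. Then

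$$\|h\|^2\le C^2\delta^{2-q}\sum_j2^j(2\kappa)^{(j-1)(q-2)}\le4C^2\delta^{2-q},$$

$$\big|\langle\lambda,g\rangle-(F(\lambda),h)\big|\le\sum_j\delta_j\,e(x_j,u_j)\le2\sqrt2\,\delta .$$

With $\delta=n^{-1/q}$, these are the two bounds in (4.1). Lemma 4.2 completes the proof. ∎
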